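\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\domain}{\mathcal{V}_{\mathrm{simple}}^K}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}

\title{A Short Proof that Spectral Graph Neural Networks are\\ Incomplete on Simple Spectrum Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eigenspace Projection GNNs (EPNN) bound the expressive power of many graph neural networks that use spectral features. Hordan, Bechler-Speicher, Lifshitz and Dym state that EPNN fails to separate two non-isomorphic eigendecompositions with $12$ nodes, $6$ distinct eigenvalues and no non-trivial automorphisms. We give a half-page proof with the same parameters, which uses no outside results. It rests on a new pair, in which two blocks of nodes never share more than one eigenvector. A new pair is needed, because the two matrices printed in their preprint are isomorphic. The same argument gives two $48$-node multigraphs without non-trivial automorphisms, whose entire Laplacian spectrum is simple, and which EPNN cannot separate.
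\end{abstract}

\section{Introduction}

Many graph neural networks (GNNs) supplement message passing with features derived from the eigenvectors of the graph. The Eigenspace Projection GNN (EPNN) of Zhang et al.~\cite{zhang} is at least as expressive as a large family of these models, so a pair of inputs that defeats EPNN defeats them all. Graphs with distinct eigenvalues are a natural test case, since their isomorphism problem can be solved in polynomial time \cite{babai}.

The main theorem of Hordan et al.~\cite[Theorem 1]{source} says that EPNN is incomplete even in this case. It makes three claims about a pair of $12\times 6$ eigenvector matrices: they are not isomorphic, EPNN does not separate them, and neither has a non-trivial automorphism. The first claim fails for the particular matrices printed in the preprint (Appendix~\ref{app:printed}). We therefore read the theorem as asserting that such a pair exists, and prove all three claims.

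Two design choices make the proof short. First, the nodes are split into blocks, and at most one eigenvector is non-zero on any two given blocks. The messages between two blocks are then just signs, half positive and half negative, so there is nothing to compute. Second, our two matrices have ten rows in common, and these rows already fix the sign of every eigenvector. This settles non-isomorphism and the absence of automorphisms in one step.

Our contributions are the following:
\begin{enumerate}
\item We give a short, self-contained proof of the incompleteness theorem (Subsection~\ref{sec:main}).
\item We apply the same argument to full orthonormal eigenbases of graph Laplacians (Subsection~\ref{sec:full}). This covers the orthonormal variant of the theorem in \cite{source}.
\item We check that the new pair also shows that the equivariant model of \cite{source} is strictly stronger than EPNN (Subsection~\ref{sec:equi}).
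\end{enumerate}

\section{Related work}

\subsection{Spectral invariant GNNs}
Graph invariants built from the entries of eigenspace projections were studied by F\"urer~\cite{furer}, and later in \cite{rattan,arvind}. Zhang et al.~\cite{zhang} introduced EPNN and placed it strictly between the Weisfeiler--Leman tests $1$-WL and $3$-WL. Gai et al.~\cite{gai} described its power by homomorphism counts.

\subsection{Expressivity on simple spectrum graphs}
Hordan et al.~\cite{source} use three blocks of four nodes, every two of which share two eigenvectors. Their argument follows the Klein four-group through each overlap, and treats isomorphisms and automorphisms by two systems of equations in that group. We keep their plan of showing that hidden states stay constant on blocks, and replace the example.

Hordan, Dym and Seppelt~\cite{hds} later proved that no $k$-WL test is complete on simple spectrum multigraphs. Their result covers many more models than ours. As a route to EPNN, it combines the Cai--F\"urer--Immerman (CFI) lower bound, an orthogonal encoding of CFI graphs, a transfer of $k$-WL equivalence through that encoding, and the $3$-WL bound of \cite{zhang}. It does not give the claim on automorphisms, since flipping signs along a cycle of the base graph is a symmetry of their examples. Our proof of Theorem~\ref{thm:main} needs none of these steps. In Subsection~\ref{sec:full} we do adapt their way of completing sign vectors to an orthogonal basis that contains the constant vector. Maehara~\cite{maehara} studies homomorphism counts on simple spectrum graphs; we were not able to consult the proofs in that work.

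\subsection{Parity constructions}
The four sign vectors of length three with a prescribed product form the gadget of Cai, F\"urer and Immerman~\cite{cfi}. Removing automorphisms by means of a uniquely solvable parity system is the idea behind the multipedes of Gurevich and Shelah~\cite{gs}; see also \cite{ns,dk}. Set systems whose members meet in at most one point were used by Fuhlbr\"uck et al.~\cite{fkv} to analyze WL on color classes of size four. Our examples are small instances of these ideas, written directly as eigenvector matrices.

\section{Problem statement}

\subsection{Spectral graph decomposition}
We work in the setting of \cite{source}. An input is an element of
\[
\domain=\{(V,\vec\lambda)\in\RR^{n\times K}\times\RR^K \mid \lambda_1>\dots>\lambda_K\}.
\]
The columns of $V$ stand for eigenvectors, and the row $V_i$ belongs to node $i$. The definition does not require orthonormal columns; we add that requirement in Subsection~\ref{sec:full}.

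\begin{definition}[Isomorphism and Completeness]
An \emph{isomorphism} from $(U,\vec\lambda)$ to $(V,\vec\lambda)$ consists of a permutation matrix $P$ and a matrix $S=\mathrm{diag}(s)$, $s\in\{-1,1\}^K$, with $PUS=V$. If $U=V$ it is an \emph{automorphism}, and it is \emph{trivial} if $P$ and $S$ are identity matrices. A model is \emph{complete} if every two non-isomorphic inputs receive different outputs from some instance of the model.
\end{definition}

We write $\odot$ for the entrywise product, $\mset{\cdot}$ for a multiset, $e_q$ for a standard basis vector and $\one_T$ for the indicator vector of a set $T$. The \emph{support} of a vector is the set of coordinates at which it is non-zero.

\subsection{EPNN}
EPNN starts from $h_i^{(0)}=V_i\odot V_i$ and iterates
\begin{equation}\label{eq:update}
h_i^{(t+1)}=\mathrm{UPDATE}_{(t)}\Big(h_i^{(t)},\vec\lambda,\mset{(h_j^{(t)},V_i\odot V_j)\mid j=1,\dots,n}\Big).
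\end{equation}
After finitely many iterations it applies a function $\mathrm{READOUT}$ to the multiset of hidden states. The update and readout functions are arbitrary. We call $V_i\odot V_j$ the \emph{message} from $j$ to $i$.

\section{On the incompleteness of EPNN}

We first prove the main theorem. The two later subsections give an extension and an application, and are not needed for its proof.

\subsection{EPNN is incomplete}\label{sec:main}

For $\eps\in\{-1,1\}$, let $W^\eps$ be the $12\times6$ matrix whose rows are listed below in five blocks. We identify each node with its row.
\[
\begin{array}{c|rcccccl|l}
\text{block}&\multicolumn{7}{c|}{\text{rows}}&\text{support}\\ \hline
B_0& (\,u,&v,&uv,&0,&0,&0\,)&\ u,v\in\{-1,1\}&T_0=\{1,2,3\}\\
B_1&\pm(\,1,&0,&0,&1,&1,&1\,)&&T_1=\{1,4,5,6\}\\
B_2&\pm(\,0,&1,&0,&1,&0,&0\,)&&T_2=\{2,4\}\\
B_3&\pm(\,0,&0,&1,&0,&1,&0\,)&&T_3=\{3,5\}\\
B_4&\pm(\,0,&0,&1,&0,&0,&\eps\,)&&T_4=\{3,6\}
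\end{array}
\]
Two different supports share at most one coordinate, and the rows of each block sum to zero. Set $U=W^{+1}$ and $V=W^{-1}$, and give both the same eigenvalues $\lambda_1>\dots>\lambda_6$, chosen arbitrarily.

\begin{theorem}[Incompleteness of EPNN]\label{thm:main}
The pair $U,V$ has the following properties:
\begin{enumerate}
\item No element of $\{-1,1\}^6\times S_{12}$ takes $U$ to $V$.
\item Every EPNN, of any depth, has the same output on $U$ and on $V$.
\item Each of $U$ and $V$ has only the trivial automorphism.
\end{enumerate}
In particular, EPNN is not complete on inputs with a simple spectrum.
\end{theorem}

\begin{proof}
\emph{Items 1 and 3.} Suppose that $PW^\eps\,\mathrm{diag}(s)=W^\delta$. Sign changes preserve supports, so $x\mapsto s\odot x$ maps each block of $W^\eps$ onto the corresponding block of $W^\delta$. The blocks $B_1,B_2,B_3$ give
\[
s_1=s_4=s_5=s_6,\qquad s_2=s_4,\qquad s_3=s_5,
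\]
so all six signs are equal. They are $+1$, because $B_0$ contains $(1,1,1,0,0,0)$ but not its negative. Now $B_4$ gives $\eps=\delta$, and $P=I$ because the rows are distinct.

\emph{Item 2.} Consider the messages $x\odot y$ that a node $x\in B_a$ receives from the nodes $y\in B_b$.
\begin{itemize}
\item If $T_a\cap T_b=\emptyset$, they are all zero.
\item If $T_a\cap T_b=\{q\}$, half of them are $e_q$ and half are $-e_q$, since $B_b$ sums to zero.
\item If $a=b\geq1$, they are $\pm\one_{T_a}$. If $a=b=0$, they are the four rows of $B_0$, which is a group under $\odot$.
\end{itemize}
The initial state of $x$ is $\one_{T_a}$. Hence:
\begin{quote}
$(*)$ The initial state of a node, and the multiset of messages it receives from any given block, depend only on the node's block. They do not depend on $\eps$.
\end{quote}
If the states at time $t$ depend only on the block, and not on $\eps$, then by $(*)$ the same holds for every argument of the update \eqref{eq:update}, and so for the states at time $t+1$. By induction, $\mathrm{READOUT}$ receives the same multiset for $U$ and for $V$.
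\end{proof}

\textbf{Remark:} The blocks $B_1,B_3,B_4$ overlap in a cycle, and $\eps$ decides whether this cycle is twisted. This is the classical pair of two triangles and a hexagon, which is the CFI construction on a triangle (see \cite[Example 1]{hds}). The blocks $B_0$ and $B_2$ serve only to remove the automorphisms.

\subsection{Extension to full orthonormal eigenbases}\label{sec:full}

Hordan et al.~\cite{source} also state a variant with six orthonormal columns. The argument above gives a full orthonormal basis when the supports are the lines of a small affine plane.

\begin{theorem}[Incompleteness with a Full Eigenbasis]\label{thm:full}
There are orthogonal $48\times48$ matrices $\tilde W^{+1},\tilde W^{-1}$ which are not isomorphic, have only trivial automorphisms, and are not separated by EPNN for any common choice of distinct eigenvalues.
\end{theorem}

\begin{proof}
The plane $\mathbb{F}_3^2$ has $9$ points and $12$ lines, which fall into four parallel classes. Fix a line $L_0$, and put $\eps_{L_0}=\eps$ and $\eps_L=1$ for all other lines. Let $B_L$ consist of the four vectors $x\in\{0,\pm1\}^{9}$ with support $L$ and $\prod_{p\in L}x_p=\eps_L$. These $48$ vectors are the nodes.

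Let $H$ be a $4\times4$ Hadamard matrix with first column all ones, whose rows are indexed by the parallel classes. Write $H_{L,r}$ for the $r$-th entry in the row of the class of $L$. Let $Q$ be any orthogonal $12\times12$ matrix with rows indexed by the lines. The row of $\tilde W^\eps$ at $x\in B_L$ has the $36+12$ entries
\[
\tfrac14\,x_pH_{L,r}\quad(p\in\mathbb{F}_3^2,\ 1\le r\le4),\qquad\qquad \tfrac12\,Q_{L,m}\quad(1\le m\le12).
\]

\emph{Orthonormality.} On $B_L$, any two coordinates in $L$ take each of the four sign patterns once. So $\sum_{x\in B_L}x_p=0$, and $\sum_{x\in B_L}x_px_{p'}=0$ for $p\neq p'$. Thus the column $(p,r)$ is orthogonal to the last twelve columns and to the columns $(p',r')$ with $p'\ne p$. One line of each class passes through $p$, so the columns $(p,r)$ and $(p,r')$ have inner product $\frac14(H^TH)_{r,r'}$, and $H^TH=4I$. The last twelve columns have Gram matrix $Q^TQ=I$.

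\emph{Isomorphisms.} Suppose that $P\tilde W^\eps S=\tilde W^\delta$. In the nine columns $(p,1)$, the row of $x$ is $x/4$. Let $s_p$ be the signs of $S$ on these columns, and write $s(T)=\prod_{p\in T}s_p$. Supports are preserved, so $s(L_0)=\eps\delta$ and $s(L)=1$ for $L\ne L_0$. A parallel class without $L_0$ gives $s(\mathbb{F}_3^2)=1$. The class of $L_0$ then gives $s(L_0)=1$, that is, $\eps=\delta$. The four lines through $p$ cover $p$ four times and every other point once, so $1=s_p^3\,s(\mathbb{F}_3^2)=s_p$. Hence $P=I$, since the vectors $x$ are distinct, and then $S=I$.

\emph{EPNN.} Let $x\in B_L$, and let $y$ range over $B_M$. If $M\neq L$, the lines share at most one point $p$, so the products $x\odot y$ are all zero, or are half $e_p$ and half $-e_p$. If $M=L$, they are the four sign vectors on $L$ with product $1$. Also $x\odot x=\one_L$. The entrywise product of the rows of $\tilde W^\eps$ at $x$ and $y$ is a fixed function of $L$, $M$ and $x\odot y$. So $(*)$ holds, and the induction in Theorem~\ref{thm:main}, which used only $(*)$, applies.
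\end{proof}

\begin{corollary}
There are two non-isomorphic loopless multigraphs on $48$ nodes, each with $48$ distinct Laplacian eigenvalues and no non-trivial automorphism on its nodes, which EPNN cannot separate from their full Laplacian eigendecompositions.
\end{corollary}

\begin{proof}
Obtain $Q$ by Gram--Schmidt from a rational basis that starts with the all-ones vector. Then $\tilde W^\eps$ has a constant column, and $ww^T$ is rational for each column $w$. Give the constant column the eigenvalue $0$, and give the others distinct rational eigenvalues with $|\lambda_q-1|<1/48$, the same for both values of $\eps$.

The matrix $\Delta^\eps=\tilde W^\eps\,\mathrm{diag}(\vec\lambda)\,(\tilde W^\eps)^T$ is symmetric and rational, with zero row sums. It differs from $I-\frac1{48}\one\one^T$ by less than $1/48$ in operator norm, so its off-diagonal entries are negative. After multiplication by a common denominator, $\Delta^{+1}$ and $\Delta^{-1}$ are therefore Laplacians of multigraphs. Since the eigenvalues are distinct, $P\Delta^\eps P^T=\Delta^\delta$ implies $P\tilde W^\eps S=\tilde W^\delta$ for a sign matrix $S$. All claims now follow from Theorem~\ref{thm:full}.
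\end{proof}

\subsection{equiEPNN separates the new pair}\label{sec:equi}

The model equiEPNN of \cite{source} keeps additional features $v_i^{(t)}$, starting from $v_i^{(0)}=V_i$. It uses the messages $v_i^{(t)}\odot v_j^{(t)}$ in \eqref{eq:update}, and sets
\[
v_i^{(t+1)}=v_i^{(t)}+\sum_{j}v_j^{(t)}\odot F_t\big(h_i^{(t)},h_j^{(t)},v_i^{(t)}\odot v_j^{(t)}\big)
\]
for arbitrary functions $F_t$ with values in $\RR^K$. The proof of \cite[Corollary 1]{source} relies on the printed pair. The pair of Theorem~\ref{thm:main} can take its place.

\begin{corollary}
Two iterations of equiEPNN separate $U$ from $V$. Hence equiEPNN is strictly more expressive than EPNN.
\end{corollary}

\begin{proof}
EPNN is the special case $F_t=0$. To separate the pair, let $F_0(h,h',m)=\frac12m_5e_3$ if $(h,h')=(\one_{T_1},\one_{T_3})$, and let $F_0=0$ otherwise. Since $y_3y_5=1$ for $y\in B_3$, the first iteration turns $B_1$ into $\pm(1,0,1,1,1,1)$ and leaves the other rows unchanged. In the second iteration, a message with support $\{3,6\}$ is either $\pm(e_3+e_6)$, within $B_4$, or $\pm(e_3+\eps e_6)$, between $B_1$ and $B_4$. So the message $e_3-e_6$ occurs for $V$ and not for $U$, and the update and readout can count its occurrences.
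\end{proof}

\section{Future work}

The multigraphs of Subsection~\ref{sec:full} were chosen for ease of verification. It would be interesting to find the least number of nodes for which Theorem~\ref{thm:full} holds, and an equally short argument for unweighted graphs.

\begin{thebibliography}{99}

\bibitem{arvind} V. Arvind, F. Fuhlbr\"uck, J. K\"obler and O. Verbitsky. On a hierarchy of spectral invariants for graphs. arXiv:2310.04391, 2023.

\bibitem{babai} L. Babai, D. Yu. Grigoryev and D. M. Mount. Isomorphism of graphs with bounded eigenvalue multiplicity. In \emph{STOC}, 1982.

\bibitem{cfi} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12:389--410, 1992.

\bibitem{dk} A. Dawar and K. Khan. Constructing hard examples for graph isomorphism. arXiv:1809.08154, 2018.

\bibitem{fkv} F. Fuhlbr\"uck, J. K\"obler and O. Verbitsky. Identifiability of graphs with small color classes by the Weisfeiler--Leman algorithm. arXiv:1907.02892, 2019.

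\bibitem{furer} M. F\"urer. On the power of combinatorial and spectral invariants. \emph{Linear Algebra and its Applications}, 432, 2010.

\bibitem{gai} J. Gai, Y. Du, B. Zhang, H. Maron and L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. arXiv:2503.00485, 2025.

\bibitem{gs} Y. Gurevich and S. Shelah. On finite rigid structures. \emph{Journal of Symbolic Logic}, 61, 1996.

\bibitem{source} S. Hordan, M. Bechler-Speicher, G. Lifshitz and N. Dym. Spectral graph neural networks are incomplete on graphs with a simple spectrum. arXiv:2506.05530, 2025. Conference version in \emph{NeurIPS}, 2025.

\bibitem{hds} S. Hordan, N. Dym and T. Seppelt. Weisfeiler--Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.

\bibitem{maehara} T. Maehara. Distinguishing graphs with simple spectrum by homomorphism counts. arXiv:2610.09042, 2026.

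\bibitem{ns} D. Neuen and P. Schweitzer. Benchmark graphs for practical graph isomorphism. arXiv:1705.03686, 2017.

\bibitem{rattan} G. Rattan and T. Seppelt. Weisfeiler--Leman and graph spectra. arXiv:2103.02972, 2021.

\bibitem{zhang} B. Zhang, L. Zhao and H. Maron. On the expressive power of spectral invariant graph neural networks. In \emph{ICML}, 2024.

\end{thebibliography}

\appendix
\section{Why a new pair is needed}\label{app:printed}

This appendix concerns the arXiv preprint \cite{source}; we have not checked the conference version. Put $z_0=(1,1)^T$, $z_1=(-1,1)^T$, $z_2=(1,-1)^T$ and $z_3=(-1,-1)^T$. The matrices printed there are
\setcounter{MaxMatrixCols}{12}
\begin{align*}
U_*^T&=\begin{pmatrix}
z_0&z_1&z_2&z_3&0&0&0&0&z_0&z_1&z_2&z_3\\
z_0&z_1&z_2&z_3&z_0&z_1&z_2&z_3&0&0&0&0\\
0&0&0&0&z_0&z_1&z_3&z_2&z_0&z_2&z_1&z_3
\end{pmatrix},\\
V_*^T&=\begin{pmatrix}
z_0&z_1&z_2&z_3&0&0&0&0&z_0&z_1&z_2&z_3\\
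z_0&z_1&z_2&z_3&z_0&z_1&z_2&z_3&0&0&0&0\\
0&0&0&0&z_1&z_0&z_2&z_3&z_2&z_0&z_3&z_1
\end{pmatrix}.
\end{align*}
Negate the first and third eigenvectors of $U_*$. This exchanges $z_0\leftrightarrow z_1$ and $z_2\leftrightarrow z_3$ in the first two displayed rows. Then permute the nodes by $(1\,2)(3\,4)\cdots(11\,12)$. The result is $V_*$, so the two matrices are isomorphic.

Choosing a different twist does not repair the example. Let $\alpha,\beta$ be automorphisms of the group $G=\{-1,1\}^2$. For $c,d\in G$, let $M_{c,d}$ be the matrix with rows
\[
(z,z,0),\qquad(0,z,c\,\alpha(z)),\qquad(z,0,d\,\beta(z)),\qquad z\in G.
\]
The printed pair has the form $M_{z_0,z_0},M_{z_1,z_2}$. A sign vector $(g,g',g'')\in G^3$ takes the rows of $M_{z_0,z_0}$ to those of $M_{c,d}$ exactly when $g'=g$ and $g''=c\,\alpha(g)=d\,\beta(g)$. So isomorphisms correspond to solutions of $\alpha(g)\beta(g)=cd$. If $M_{z_0,z_0}$ has no non-trivial automorphism, the homomorphism $g\mapsto\alpha(g)\beta(g)$ is injective and hence onto. Every $M_{c,d}$ is then isomorphic to $M_{z_0,z_0}$. Thus no pair of this form satisfies both item 1 and item 3 of Theorem~\ref{thm:main}.

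\end{document}
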